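# A Short Proof of the Stability of Upside-Down Reinforcement Learning Near Deterministic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof of the main theorem of Štrupl et al. (2025): the limit policies of Episodic Upside-Down Reinforcement Learning (eUDRL) are relatively continuous at deterministic transition kernels. We cover all three versions of the theorem (covering initial distribution, unique optimal policy, regularized recursion), its finite-iteration counterpart, and all three segment spaces. The proof rests on one counting inequality, which bounds the failures of the updated policy by the number of noisy transitions in its training data. We also settle the general unregularized case, which was left open. There the goal-reaching objective is always asymptotically continuous, whereas a four-state example shows that the limit policies need not be relatively continuous.

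## 1 Introduction

Upside-Down Reinforcement Learning (Schmidhuber, 2019) and Goal-Conditioned Supervised Learning (Ghosh et al., 2021) train an agent on its own past. Each piece of a recorded episode is relabeled with the command it happened to fulfil, and the next policy is fitted to the relabeled data. In a stochastic environment this imitates luck along with skill, so the iteration can settle far from the optimum.

Štrupl et al. (2025) analyze the exact tabular form of this iteration, eUDRL, which is also their model for Online Decision Transformers. Their main theorem says that a little noise does little harm, even after infinitely many iterations. It comes in three versions, stated in their sections 7.1.2, 7.2.2 and 8. The proofs track the policy at every relevant state. They need stability of supports, a factorization of the update, bounds on visitation probabilities, continuity of action values in a quotient topology, and a separate dynamical system for each version.

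We track a single number instead. Fix an initial state whose command can be fulfilled. Let $v_n$ be the probability that the $n$-th policy, *trained with noise*, fulfils this command when *run without noise*. We show that

$$v_n\,(1-v_{n+1})\le\gamma ,$$

where $\gamma$ is of the order of the noise level. The reason is that every relabeled segment fulfils its label, so the fitted policy can fail without noise only by copying a segment that contained a noisy transition. Such segments have small total weight. The weight of the command in the data, on the other hand, is at least proportional to $v_n$.

The inequality needs no assumption on the initial distribution or on the optimal policies. Both unregularized versions of the main theorem follow from it in a few lines, and the same count gives the regularized version.

### 1.1 Outline

Section 2 fixes the setting. Section 3 proves the one-step estimate. Section 4 treats a finite number of iterations. Section 5 proves the main theorem for eUDRL and settles the general case. Section 6 proves the regularized version. Section 7 discusses related work and section 8 concludes.

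## 2 Background

The setting is that of Štrupl et al. (2025), in lighter notation. None of their results is used.

### 2.1 Command Extensions

Let $\mathcal S$, $\mathcal A$ and $\mathcal G$ be finite sets of states, actions and goals. Let $\rho:\mathcal S\to\mathcal G$ be the goal map and $N\ge1$ the maximal horizon. An *extended state* is a triple $x=(s,h,g)$ with $0\le h\le N$. It is *transient* if $h\ge1$. We fix an initial distribution $\mu$ on the transient states.

Given a kernel $\lambda$ and a policy $\pi$, an *episode* starts at $X_0=(S_0,L,G)\sim\mu$. For $0\le t<L$ it draws $A_t\sim\pi(\cdot|X_t)$ and $S_{t+1}\sim\lambda(\cdot|S_t,A_t)$, where $X_t=(S_t,L-t,G)$. It *succeeds* if $\rho(S_L)=G$.

The values $V_\lambda^\pi(x)$ and $Q_\lambda^\pi(x,a)$ are the success probabilities from $x$ and from $(x,a)$. At horizon zero we set $V^\pi_\lambda(s,0,g)=\mathbf 1\{\rho(s)=g\}$. The *goal-reaching objective* is $J_\lambda^\pi=\sum_x\mu(x)V^\pi_\lambda(x)$, and $J_\lambda^*=\max_\pi J^\pi_\lambda$.

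### 2.2 Nearly Deterministic Kernels

Fix a deterministic kernel $\lambda_0$ with successor map $f:\mathcal S\times\mathcal A\to\mathcal S$. **Values $V^\pi$ and $Q^\pi$ without a subscript always refer to $\lambda_0$.** For $0<\delta<2$ put

$$U_\delta=\Big\{\lambda:\max_{s,a}\|\lambda(\cdot|s,a)-\lambda_0(\cdot|s,a)\|_1<\delta\Big\},\qquad \eta=\delta/2 .$$

A step $t<L$ *slips* if $S_{t+1}\ne f(S_t,A_t)$. The norm above equals $2(1-\lambda(f(s,a)|s,a))$, so under $\lambda\in U_\delta$ each step slips with conditional probability at most $\eta$. Comparing the probabilities of each slip-free episode gives, for every event $F$,

$$\mathbb P^\pi_\lambda(F)\ge(1-\eta)^N\,\mathbb P^\pi_{\lambda_0}(F).\tag{2.1}$$

The same holds from any fixed start. Applying it to success and to failure yields

$$|V^\pi_\lambda-V^\pi|\le N\eta,\qquad|Q^\pi_\lambda-Q^\pi|\le N\eta.\tag{2.2}$$

### 2.3 Optimal Actions and Critical States

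For transient $x=(s,h,g)$, let $\mathcal O(x)$ be the set of first actions of the $h$-step action sequences that lead under $f$ from $s$ into $\rho^{-1}(g)$. When nonempty, this is the set of optimal actions at $x$ for $\lambda_0$. Every other action has $Q^\pi(x,a)=0$, so

$$V^\pi(x)\le\pi(\mathcal O(x)|x).\tag{2.3}$$

A *solution* is a successful slip-free episode that starts in $\operatorname{supp}\mu$. A transient state is *critical* if it lies on a solution. Solutions use only optimal actions, and each optimal action at a critical state is used by some solution. We write $\mathcal C$ for the set of critical states and assume it is nonempty, since otherwise there is nothing to prove. Put

$$\mathcal I=\mathcal C\cap\operatorname{supp}\mu,\qquad\mu_*=\min_{x\in\mathcal I}\mu(x),\qquad M=\frac{N(N+1)}2,\qquad\gamma=\frac{M\eta}{(1-\eta)^N\mu_*}.$$

Note that $\gamma\to0$ as $\delta\to0$.

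Distributions on $\mathcal A$ *converge relative to* $\mathcal O(x)$ if the probability of each action outside $\mathcal O(x)$ converges. The total mass of $\mathcal O(x)$ then converges too. *Relative continuity* at $x$ means continuity for this notion of convergence.

### 2.4 The eUDRL Recursion

A *segment* of an episode is a pair $(t,h)$ with $h\ge1$ and $0\le t\le L-h$. Its *label* is $Y_{t,h}=(S_t,h,\rho(S_{t+h}))$. The algorithm *uses* one of three families:

- all segments;
- the *trailing* segments, those with $t+h=L$;
- the *diagonal* segments, which are the trailing segments of successful episodes.

We need only two properties, shared by all three families.

- **(S1)** If $(t,h)$ is used and $h\ge2$, then $(t+1,h-1)$ is used.
- **(S2)** In a successful episode every trailing segment $(t,L-t)$ is used, and its label is $X_t$.

For a policy $\pi$ run under $\lambda$, define

$$\mathrm{num}(x,a)=\mathbb E^\pi_\lambda\,\#\{\text{used }(t,h):Y_{t,h}=x,\ A_t=a\},\qquad\mathrm{den}(x)=\sum_a\mathrm{num}(x,a).$$

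The updated policy is $\pi^+(a|x)=\mathrm{num}(x,a)/\mathrm{den}(x)$, taken uniform where $\mathrm{den}(x)=0$. The eUDRL recursion is $\pi_{n+1}=\pi_n^+$, started from a policy $\pi_0>0$ that does not depend on $\lambda$. We write $\pi_{n,\lambda}$ to show the dependence on the kernel.

These definitions agree with those of Štrupl et al. (2025). Their numerator and denominator differ from ours by a common normalizing constant, which cancels. Their critical states are the transient states that, under $\lambda_0$ and $\pi_0$, are visited and also occur as labels. A state on a solution has both properties by (S2). Conversely, joining a path that visits $x$ to the moves of a segment labeled $x$ gives a solution through $x$.

## 3 One Step of the Recursion

In this section $\lambda\in U_\delta$ and $\pi$ is an arbitrary policy. The first lemma says that the updated policy, run without noise, fulfils almost all the commands it was trained on.

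**Lemma 1 (Counting slips).** *Every transient state $x$ satisfies*

$$\mathrm{den}(x)\,\big(1-V^{\pi^+}(x)\big)\le M\eta .$$

*Proof.* Put $\ell=1-V^{\pi^+}$, which takes values in $[0,1]$. Set $D_0=0$ and, for $1\le h\le N$,

$$D_h=\sum_{s,g}\mathrm{den}(s,h,g)\,\ell(s,h,g)=\mathbb E^\pi_\lambda\sum_{t:\,(t,h)\text{ used}}\ell(Y_{t,h}).$$

Multiply the Bellman equation of $\pi^+$ under $\lambda_0$ at $x=(s,h,g)$ by $\mathrm{den}(x)$. This gives

$$\mathrm{den}(x)\,\ell(x)=\sum_a\mathrm{num}(x,a)\,\ell\big(f(s,a),h-1,g\big).$$

Summing over $s$ and $g$, we obtain

$$D_h=\mathbb E^\pi_\lambda\sum_{t:\,(t,h)\text{ used}}\ell\big(f(S_t,A_t),\,h-1,\,\rho(S_{t+h})\big).$$

If step $t$ does not slip, its summand is $\ell(S_{t+1},h-1,\rho(S_{t+h}))$. This is $0$ for $h=1$ and $\ell(Y_{t+1,h-1})$ for $h\ge2$. By (S1), these summands contribute at most $D_{h-1}$.

Each remaining summand is at most $1$ and comes from a slip at one of the times $0,\dots,N-h$. The expected number of such slips is at most $(N-h+1)\eta$. Hence

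$$D_h\le D_{h-1}+(N-h+1)\eta ,$$

so $D_h\le M\eta$ for all $h$. The quantity in the lemma is one of the nonnegative terms of $D_h$. ∎

It remains to bound $\mathrm{den}(x)$ from below. Write $m(\pi)=\min\{\pi(a|x):x\in\mathcal C,\ a\in\mathcal O(x)\}$.

**Lemma 2 (One-step estimates).**

1. *For $x\in\mathcal I$,* $\quad V^\pi(x)\big(1-V^{\pi^+}(x)\big)\le\gamma\,\pi^+(\mathcal O(x)|x)\le\gamma$.
2. *For $x\in\mathcal C$,* $\quad m(\pi)^N\big(1-V^{\pi^+}(x)\big)\le\gamma$.
3. $m(\pi^+)\ge(1-\eta)^N\mu_*\,m(\pi)^N/N$.

*Proof.* Let $u(x,a)$ be the probability under $\lambda_0$ and $\pi$ that the episode takes action $a$ at $x$ and succeeds. Let $u(x)=\sum_{a\in\mathcal O(x)}u(x,a)$. By (S2) and (2.1),

$$\mathrm{den}(x)\,\pi^+(a|x)=\mathrm{num}(x,a)\ge(1-\eta)^Nu(x,a).\tag{3.1}$$

Sum over $a\in\mathcal O(x)$, multiply by $1-V^{\pi^+}(x)$, and apply lemma 1:

$$u(x)\big(1-V^{\pi^+}(x)\big)\le\mu_*\gamma\,\pi^+(\mathcal O(x)|x).$$

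For $x\in\mathcal I$, the episodes that start at $x$ give $u(x)\ge\mu_*V^\pi(x)$. This proves point 1.

For $x\in\mathcal C$ and $a\in\mathcal O(x)$, a single solution that takes $a$ at $x$ gives $u(x,a)\ge\mu_*m(\pi)^N$. This proves point 2. Together with (3.1) and $\mathrm{den}(x)\le N$, it also proves point 3. ∎

## 4 Continuity After Finitely Many Iterations

The following is the theorem of sections 6.2 and 6.3 of Štrupl et al. (2025). The proof of the main theorem does not depend on it.

**Theorem 3 (Finitely many iterations).** *Fix $n\ge0$ and $x=(s,h,g)\in\mathcal C$.*

1. *The map $\lambda\mapsto\pi_{n,\lambda}(\cdot|x)$ is relatively continuous at $\lambda_0$. For $n\ge1$ we have $\pi_{n,\lambda_0}(\mathcal O(x)|x)=1$.*
2. *The values $V_\lambda^{\pi_{n,\lambda}}(x)$ and $Q_\lambda^{\pi_{n,\lambda}}(x,a)$, $a\in\mathcal A$, are continuous at $\lambda_0$.*
3. *The probabilities $\pi_{n,\lambda}(a|x)$, $a\in\mathcal O(x)$, are bounded away from $0$ on $U_1$. So is the conditional probability, among all segments with length $h$ and first state $s$, that the first extended state is $x$.*

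*Proof.* Iterating point 3 of lemma 2 with $\delta=1$ gives constants $m_n>0$ such that $m(\pi_{n,\lambda})\ge m_n$ on $U_1$. The conditional probability in point 3 is the probability of visiting $x$ divided by $\mathbb E\,\#\{t:S_t=s,\ t+h\le L\}\le N$. By (2.1), applied to one solution through $x$, it is at least $2^{-N}\mu_*m_n^N/N$. This proves point 3.

For $n=0$ the policy does not depend on $\lambda$, so point 1 is trivial and point 2 follows from (2.2). For $n\ge1$, $\delta\le1$ and $\lambda\in U_\delta$, point 2 of lemma 2 gives

$$V^{\pi_{n,\lambda}}\ge1-\gamma/m_{n-1}^N\quad\text{on }\mathcal C .$$

These values therefore tend to $1$ as $\lambda\to\lambda_0$, and they equal $1$ at $\lambda_0$. Point 1 follows from (2.3). For each $a$, the function $\pi\mapsto Q^\pi(x,a)$ is identically $0$, identically $1$, or the value of a fixed critical state. Point 2 now follows from (2.2). ∎

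## 5 Continuity in the Limit of Infinitely Many Iterations

### 5.1 Preliminary lemma

For $\gamma<1/4$, let $\theta\in(0,\tfrac12)$ be the smaller root of $\theta(1-\theta)=\gamma$. Then $\theta\le2\gamma$, and $y(1-y)\ge\gamma$ holds exactly for $y\in[\theta,1-\theta]$.

**Lemma 4 (Values of initial states).** *Let $\gamma<1/4$ and $\lambda\in U_\delta$. Let $x\in\mathcal I$ satisfy $V^{\pi_0}(x)>\theta$, and put $c=\min\{V^{\pi_0}(x),1-\theta\}>\theta$. Then for all $n\ge0$,*

$$V^{\pi_n}(x)\ge1-\theta-(\theta/c)^n .$$

*Proof.* Write $v_n=V^{\pi_n}(x)$. Lemma 2 gives $v_n(1-v_{n+1})\le\gamma$. If $v_n\ge c$, then $v_{n+1}\ge1-\gamma/c\ge c$. Hence $v_n\ge c$ for all $n$. Moreover,

$$1-\theta-v_{n+1}\le\frac\gamma{v_n}-\theta=\frac\theta{v_n}\,(1-\theta-v_n).$$

So the positive part of $1-\theta-v_n$ is multiplied by at most $\theta/c$ at each step. ∎

### 5.2 The main theorem

The next statement combines the theorems of sections 7.1.2 and 7.2.2 of Štrupl et al. (2025), with their constants. It holds for each of the three segment families.

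**Theorem 5 (Relative continuity of limit policies).** *Fix $\pi_0>0$ and assume one of the following:*

- **(A)** $\mathcal C\subset\operatorname{supp}\mu$;
- **(B)** $|\mathcal O(x)|=1$ *for all* $x\in\mathcal C$.

*Put $P(\lambda)=\min_{x\in\mathcal C}\liminf_n\pi_{n,\lambda}(\mathcal O(x)|x)$.*

1. *$P(\lambda)\to1=P(\lambda_0)$ as $\lambda\to\lambda_0$. Every map that assigns to $\lambda$ an accumulation point of $(\pi_{n,\lambda})_n$ is relatively continuous at $\lambda_0$ on $\mathcal C$, with a $\lambda_0$-optimal policy as relative limit.*
2. *Under (A), let $\alpha=\mu_*/M$, and let $\beta,\tilde\beta\in(0,1)$ satisfy $\gamma':=\tilde\beta/((1-\beta)\alpha)<1$. Then $P\ge1-\gamma'$ on $U_\delta$ for all sufficiently small $\delta$.*
3. *Under (B), $P\ge y_u(b)$ on $U_\delta$ for all sufficiently small $\delta$. Here*
$$b=\frac{\delta N^2(N+1)}{4(1-\delta/2)^{2N}\min_{x\in\operatorname{supp}\mu}\mu(x)},$$
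*and $y_u(b)$ is the largest root in $[0,1]$ of $y^{2N-1}(1-y)=b$. It tends to $1$ as $\delta\to0$.*

*Proof.* For each $x\in\mathcal C$ there is an $x_0\in\mathcal I$ such that

$$\pi(\mathcal O(x)|x)\ge V^\pi(x_0)\quad\text{for every policy }\pi .$$

Under (A), take $x_0=x$ and use (2.3). Under (B), let $x_0$ be the start of a solution through $x$. This is the only solution from $x_0$. So $V^\pi(x_0)$ is the product of the action probabilities along it, and one of the factors is $\pi(\mathcal O(x)|x)$.

Since $\pi_0>0$, we have $V^{\pi_0}>0$ on $\mathcal I$. Since $\theta\le2\gamma\to0$, lemma 4 applies on all of $\mathcal I$ once $\delta$ is small. It gives

$$P(\lambda)\ge1-\theta\ge1-2\gamma\qquad(\lambda\in U_\delta).\tag{5.1}$$

Every accumulation point puts mass at least $P(\lambda)$ on $\mathcal O(x)$, and $\lambda_0$ lies in every $U_\delta$. Letting $\delta\to0$ therefore proves points 1 and 2.

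For point 3, the function $y^{2N-1}(1-y)$ is positive on $(0,1)$ and vanishes at $1$. So $y_u(b)$ exists for small $\delta$ and tends to $1$. The definitions give $b\ge N\gamma$, whence $y_u(1-y_u)\ge b\ge\gamma$. Thus $y_u\le1-\theta$, and (5.1) completes the proof. ∎

### 5.3 Locating the accumulation points

In theorem 5, as in the original statements, $\delta$ may depend on $\pi_0$. Under (A), Štrupl et al. (2025, section 7.1.4) remove this dependence in a corollary. That also follows from lemma 2.

**Corollary 6 (A bound independent of the initial policy).** *Assume (A) and $N\gamma<1$. For all $\pi_0>0$, $\lambda\in U_\delta$ and $x=(s,h,g)\in\mathcal C$,*

$$\liminf_n\pi_n(\mathcal O(x)|x)\ge\liminf_nV^{\pi_n}(x)\ge1-h\gamma .$$

*Proof.* Put $v_n=V^{\pi_n}(x)$ and $p_n=\pi_n(\mathcal O(x)|x)$. By point 3 of lemma 2 and (2.3), $0<v_n\le p_n$. Point 1 of that lemma then gives $v_n(1-p_{n+1})\le\gamma p_{n+1}$, that is, $1/p_{n+1}\le1+\gamma/v_n$.

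We use induction on $h$. Fix $q$ with $\gamma<q<1-(h-1)\gamma$. An optimal action at $x$ leads under $f$ to a state of value $1$ if $h=1$, and to a critical state of horizon $h-1$ otherwise. In both cases the value of that state eventually exceeds $q$. Hence, for large $n$, we have $v_{n+1}\ge qp_{n+1}$ and

$$\frac1{v_{n+1}}\le\frac1q+\frac\gamma q\cdot\frac1{v_n}.$$

Since $\gamma/q<1$, it follows that $\limsup_n1/v_n\le1/(q-\gamma)$. Now let $q\uparrow1-(h-1)\gamma$. ∎

These policy bounds are at least as strong as those of the original corollaries.

Under (A), the original bound is $1-N\eta/((1-\beta_N)\alpha)$, for a recursively defined $\beta_N\in[N\eta,1)$ and with $\alpha$ as in theorem 5. (We read the factor $N(N-1)$ printed in that corollary as the $N(N+1)$ of its theorem.) This is at most $1-N\gamma$, because $1-\beta_N\le(1-\eta)^N$.

Under (B), the original corollary (section 7.2.4) assumes that $y^{2N-1}(1-y)=b$ has two roots $y_l<y_u$ in $(0,1)$, and that $\pi_0(\mathcal O(x)|x)>y_l$ on $\mathcal C$. Then $\gamma\le b<1/4$ and $y_l^N(1-y_l^N)\ge b\ge\gamma$. Hence $V^{\pi_0}>y_l^N\ge\theta$ on $\mathcal I$, so (5.1) holds throughout that range.

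### 5.4 The general case

Štrupl et al. (2025) leave open what happens when neither (A) nor (B) holds. Lemma 4 uses neither condition, so it answers the question for the objective.

**Corollary 7 (Asymptotic continuity of the objective).** *Let $\pi_0>0$. Let $\delta$ be so small that $\gamma<1/4$ and $\theta<\min_{x\in\mathcal I}V^{\pi_0}(x)$. Then for all $\lambda\in U_\delta$,*

$$\limsup_n\big|J_\lambda^{\pi_n}-J^*_{\lambda_0}\big|\le2\gamma+N\eta,\qquad\limsup_n\big(J^*_\lambda-J_\lambda^{\pi_n}\big)\le2\gamma+2N\eta .$$

*Proof.* Every $V^\pi$ vanishes on $\operatorname{supp}\mu\setminus\mathcal I$. Lemma 4 therefore gives $\limsup_n(J^*_{\lambda_0}-J^{\pi_n}_{\lambda_0})\le\theta\le2\gamma$. By (2.2), replacing $\lambda_0$ with $\lambda$ changes each $J^\pi$, and hence $J^*$, by at most $N\eta$. ∎

For the policies the answer is negative. The learner may stop visiting a critical state, after which the data for that state come only from lucky slips under another command.

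**Example 8 (Limit policies need not be relatively continuous).** Use all segments, or the trailing ones. Let $N=2$, $\mathcal A=\{a,a'\}$ and $\mathcal S=\{s_0,s_1,s_+,s_-\}$. Let $\rho(s_+)=1$ and $\rho=0$ elsewhere. The map $f$ fixes $s_+$ and $s_-$, and

$$f(s_0,a)=s_1,\qquad f(s_0,a')=s_+,\qquad f(s_1,a)=s_+,\qquad f(s_1,a')=s_- .$$

Let $\mu$ be uniform on $x_0=(s_0,2,1)$ and $x'=(s_1,1,0)$. The state $x=(s_1,1,1)$ is critical, with $\mathcal O(x)=\{a\}$.

The kernel $\lambda$ has just two possible slips, each of probability $\xi\in(0,1)$: from $(s_0,a)$ to $s_-$, and from $(s_1,a')$ to $s_+$. Take any $\pi_0>0$ and put $p_n=\pi_n(a|x_0)$. Consider the data generated by $\pi_n$.

- The label $x'$ occurs with action $a'$ and never with $a$. By induction, $\pi_n(a'|x')=1$ for $n\ge1$.
- We have $\mathrm{num}(x_0,a')=(1-p_n)/2$ and $\mathrm{num}(x_0,a)\le(1-\xi)p_n/2$. The odds $p_n/(1-p_n)$ are thus multiplied by at most $1-\xi$ at each step, so $p_n\to0$.
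- For $n\ge1$, the first point gives $\mathrm{num}(x,a)\le p_n/2$ and $\mathrm{num}(x,a')\ge\xi/2$. Hence $\pi_{n+1}(a|x)\le p_n/\xi\to0$.

So $\lim_n\pi_{n,\lambda}(\mathcal O(x)|x)=0$ for every $\xi\in(0,1)$. At $\lambda_0$ this limit is $1$, by theorem 3.

## 6 The Regularized Recursion

For $\epsilon\in(0,1)$, the $\epsilon$-eUDRL recursion is $\pi_{n+1}=(1-\epsilon)\pi_n^++\epsilon/|\mathcal A|$. The largest mass that it can put on $\mathcal O(x)$ is

$$r_\epsilon(x)=1-\epsilon+\epsilon\,|\mathcal O(x)|/|\mathcal A| .$$

Points 1 and 2 below form the third version of the main theorem (Štrupl et al., 2025, section 8). Our bound holds from the second iteration on, so no limit in $n$ has to be analyzed.

**Theorem 9 (Relative continuity of regularized limit policies).** *For every $\pi_0$, $\lambda\in U_\delta$, $x\in\mathcal C$ and $n\ge2$,*

$$0\le r_\epsilon(x)-\pi_n(\mathcal O(x)|x)\le(1-\epsilon)\,\gamma\,(|\mathcal A|/\epsilon)^N.\tag{6.1}$$

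*Consequently, for every $\epsilon_0\in(0,1)$:*

1. *As $(\lambda,\epsilon)\to(\lambda_0,\epsilon_0)$, we have $\liminf_n\pi_n(\mathcal O(x)|x)\to r_{\epsilon_0}(x)$. Every choice of accumulation points is relatively continuous at $(\lambda_0,\epsilon_0)$ on $\mathcal C$. Its relative limit is $(1-\epsilon_0)\pi^*+\epsilon_0/|\mathcal A|$, where $\pi^*$ is $\lambda_0$-optimal.*
2. *Let $\beta,\tilde\beta\in(0,1)$ and put*
$$\alpha=\frac{(1-\eta)^N}{M}\Big(\frac\epsilon{|\mathcal A|}\Big)^N\min_{x'\in\operatorname{supp}\mu}\mu(x'),\qquad\gamma'=\frac{\tilde\beta}{((1-\epsilon)^N-\beta)\,\alpha}.$$
*Assume $0<\gamma'<1-\epsilon$, a condition that persists when $\delta$ decreases. Let $y^*$ be the fixed point in $[0,1]$ of*
$$z(y)=(1-\epsilon)\frac{y}{y+\gamma'}+\epsilon\frac{|\mathcal O(x)|}{|\mathcal A|}.$$
*If $\delta\le\tilde\beta$, then $\pi_n(\mathcal O(x)|x)\ge y^*$ for all $n\ge2$. Moreover, $y^*\to r_{\epsilon_0}(x)$ as $(\gamma',\epsilon)\to(0,\epsilon_0)$.*

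*Proof.* For $n\ge2$ we have $m(\pi_{n-1})\ge\epsilon/|\mathcal A|$. Point 2 of lemma 2 and (2.3) give

$$1-\pi_{n-1}^+(\mathcal O(x)|x)\le\gamma\,(|\mathcal A|/\epsilon)^N .$$

Multiplying by $1-\epsilon$ gives (6.1).

The middle term of (6.1) is the sum over $a\notin\mathcal O(x)$ of the nonnegative numbers $\pi_n(a|x)-\epsilon/|\mathcal A|$. Each of them thus tends to $0$ as $(\lambda,\epsilon)\to(\lambda_0,\epsilon_0)$, uniformly in $n\ge2$, and vanishes at $\lambda_0$. This proves point 1.

If $\delta\le\tilde\beta$, then

$$\gamma\,(|\mathcal A|/\epsilon)^N\le\frac\eta\alpha\le\frac{\gamma'}2\le\frac{\gamma'}{1+\gamma'} .$$

So (6.1) gives $\pi_n(\mathcal O(x)|x)\ge z(1)\ge z(y^*)=y^*$. The limit of $y^*$ follows from $y^*=z(y^*)$ and $y^*\ge\epsilon/|\mathcal A|$. ∎

## 7 Related Work

**Štrupl et al. (2025)** introduced the framework, the critical states and relative continuity. Theorems 3 and 5 and points 1 and 2 of theorem 9 are theirs, and we know of no other proof. We keep two of their devices: bounding the data from below by the diagonal segments, and bounding a probability from below by a single path. The induction over the horizon with the map $y\mapsto y/(y+\gamma)$ in corollary 6 is also adapted from them. The difference lies in lemma 1, which controls the whole value of the new policy at once, where they control one action probability at a time.

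**Brandfonbrener et al. (2022)** is the closest precursor of lemma 2. Their theorem 1 treats one round of return-conditioned learning from a fixed behavior policy with a fixed horizon. It bounds the error by a quantity of order (noise) × (horizon)² / (coverage of the initial command). Lemma 2 has the same form. We prove it directly for data that mix commands, horizons and segment families. We then iterate it, using the fact that the value of one iterate bounds the coverage available to the next.

**Derman and Strauch (1966)** showed that the Markov policy obtained by conditioning on the current state reproduces the state-action marginals of the original process. Lemma 1 can be read as a perturbed, one-sided form of this principle. Its step-by-step accounting of errors is in the spirit of the simulation lemma of Kearns and Singh (2002). Optimality of the relabeled update without noise appears in Ghosh et al. (2021, theorem 3.2).

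**Russo (2026) and Brun and Sun (2026)** study improvement and convergence for success conditioning. This update, like reward-weighted regression (Štrupl et al., 2022a), corresponds to diagonal segments and improves values monotonically. Monotonicity is lost once failed episodes are relabeled. Failures caused by relabeling and by conditioning on luck were described by Eysenbach et al. (2022), Paster et al. (2022) and Štrupl et al. (2022b). Example 8 uses the same mechanism at arbitrarily small noise.

## 8 Conclusion

The stability of eUDRL near deterministic kernels follows from two properties of its training data: the tail of a used segment is used, and successful episodes are used. Together they give $v_n(1-v_{n+1})\le\gamma$, which controls the goal-reaching objective in every command extension. Conditions (A) and (B), or regularization, are needed only to extend this control to the policy at every critical state. Example 8 shows that some such condition is necessary.
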